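\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\BR}{\mathrm{BR}}

\title{\LARGE\bf Failure of Purification in Repeated Games\\ with Private Monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When players monitor each other through noisy private signals, cooperation is commonly sustained by mixed strategies that keep the opponent indifferent. Bhaskar, Mailath and Morris (2008) proved that, under perfect monitoring, such equilibria of the prisoners' dilemma are uniform limits of equilibria of games with small private payoff shocks. They conjectured that this purification result extends to private monitoring. We show that it does not. If signals are conditionally independent and one player's signal has three likelihood ratios, no completely mixed equilibrium with one-period memory is purifiable, for any shock distribution and however long the memory of the purifying strategies. We also prove an anti-folk theorem with no restriction on memory. In any finite game with rich signals, a uniformly mixed equilibrium that is purifiable for an open set of shock distributions plays a static equilibrium at every date. With two signals, in contrast, purification holds up to an error smaller than any power of the shock size. The proofs treat each player as the controller of a partially observable Markov decision process (POMDP) with random rewards and invert her choice probabilities. An example shows that the failure does not shrink as monitoring becomes perfect.
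\end{abstract}

\section{Introduction}
\label{intro}
In a repeated game with private monitoring, a player does not know what her opponents have seen, and so cannot be sure how they will continue. Piccione \cite{Piccione} and Ely and V\"alim\"aki \cite{EV} avoided this inference problem with \emph{belief-free} equilibria. Each player randomizes, with probabilities that depend on her signals, so as to keep the other indifferent. This device underlies the later folk theorems for private monitoring \cite{EHO,HO,Sugaya}.

An indifferent player has no evident reason to use the prescribed probabilities. The standard justification is Harsanyi's purification \cite{Harsanyi}: the probabilities should be limits of strictly optimal behavior under small private payoff shocks. Bhaskar, Mailath and Morris \cite{BMM} examined the completely mixed Ely--V\"alim\"aki equilibria under \emph{perfect} monitoring. They showed that all of them are purifiable, uniformly over histories, when the perturbed game may be played with infinite memory. They closed by conjecturing that this result extends to \emph{private} monitoring, the setting for which the equilibria were designed.

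We disprove the conjecture with an idea from structural estimation. Chang, Garcia, Wang and Sun \cite{CGWS} study a POMDP whose controller privately observes reward shocks. Her choice probabilities can be inverted to recover her action values, and her expected reward is linear in her belief. They use these two facts to identify rewards. A player in a perturbed repeated game is such a controller, with the opponents' histories as the hidden state. If her beliefs after several signals are linearly dependent, the same two facts eliminate the rewards altogether. What remains is an identity among choice probabilities that does not involve the size of the shocks, and therefore survives in the limit.

Three results follow. First, in the prisoners' dilemma with conditionally independent signals, three likelihood ratios suffice to make every completely mixed one-period memory equilibrium unpurifiable under every shock distribution (Theorem~\ref{EVthm}). Second, in any finite game with rich signals, a uniformly mixed profile that reacts to signals is purifiable for at most a nowhere dense set of shock distributions, whatever its memory (Theorem~\ref{antifolk}). Third, the obstruction disappears with two signals. Purification then holds to every finite order, and exactly if the shocks fade over time (Theorem~\ref{binary}). We do not decide the exact question for two signals and stationary shocks.

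Section~\ref{lit} reviews related work and Section~\ref{model} sets up the perturbed game. Section~\ref{restr} derives the identity, and Section~\ref{main} states the results on purification. Section~\ref{illus} works through an example. All proofs are in the Appendix.

\section{Literature Review}
\label{lit}
Purification holds for regular equilibria of finite games \cite{Harsanyi} and for regular Markov equilibria of stochastic games \cite{DE}. Known failures in dynamic games rest on a finite horizon or on limited memory. They include a two-period game with private monitoring \cite{BvD}, sequential-move games with bounded social memory \cite{Bhaskar,BMM13}, and purifying strategies with one-period memory \cite{BMM}. Matsushima \cite{Matsushima} proved an early anti-folk theorem for pure strategies and independent signals.

The closest result is due to P\k{e}ski \cite{Peski}. With smooth payoff shocks, he obtains static play when strategies have a finite past and the signal space is sufficiently connected. For approximately connected monitoring he obtains an approximate conclusion under a uniformly bounded past. Our results concern uniformly mixed equilibria, but they are exact for finite signal sets and do not restrict the memory of the purifying strategies. The latter point matters because infinite memory is what restores purification in \cite{BMM}.

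Mailath and Morris \cite{MM} use a different notion of rich signals to show that coordination fails under almost-public monitoring. Equilibria with private monitoring have also been tested against private information about patience \cite{ST}, evolutionary stability \cite{Heller} and variation in the discount factor \cite{Blackwell}.

Among our tools, the soft Bellman equation and its inversion are due to Rust \cite{Rust} and Hotz and Miller \cite{HM}. We use the form in \cite{AM} and the extension to hidden states in \cite{CGWS}. Kandori and Obara \cite{KO} applied POMDP methods to private monitoring. The construction for two signals combines the forward adjustment of continuation values in \cite{BMM} with the belief inversion of Cr\'emer and McLean \cite{CM}.

\section{A Repeated Game with Random Rewards}
\label{model}
There are finitely many players. Player $i$ has a finite action set $A_i$ with $|A_i|\ge2$, a finite signal set $Z_i$ and an expected stage payoff $u_i(a)$. The discount factor is $\beta\in(0,1)$. After the action profile $a$, the signal profile $z$ is drawn with probability $m(z|a)$. We assume that all marginals $m_i(z_i|a)$ are positive. Monitoring is \emph{conditionally independent} if $m=\prod_i m_i$.

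At each date, player $i$ observes only her outcome $x_i=(a_i,z_i)\in X_i=A_i\times Z_i$. Her history at date $t\ge0$ is $h\in X_i^t$, and we write $|h|=t$. A strategy assigns choice probabilities $\pi_i(h)=\pi_i(\cdot|h)$ to every history. A profile is \emph{uniformly mixed} if $\inf_{i,h,a}\pi_i(a|h)>0$. It has \emph{one-period memory} if $\pi_i(h)$ depends only on the last outcome in $h$ whenever $|h|\geq1$. For such profiles, uniformly mixed means completely mixed. We write
\[
\|\pi-\pi'\|=\sup_{i,h,a}|\pi_i(a|h)-\pi'_i(a|h)|.
\]
Call this game $\Gamma_0$.

In the perturbed game $\Gamma_\epsilon$, player $i$ privately observes a vector $\xi\in\mathbb R^{A_i}$ with law $\mu_i$ before acting at date $t$. Action $a$ then yields the additional reward $\epsilon_t\xi(a)$, where $\epsilon_t=\epsilon\gamma^t$. The shocks are independent across players and dates and do not affect the signals. The parameter $\gamma\in(0,1]$ is fixed, and $\gamma=1$ is the stationary model of \cite{BMM}. Only differences of shocks matter, so we set $\xi(a^0)=0$ for a reference action $a^0$.

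Dropping the index $i$, define
\[
S(v)=\int\max_a\{v(a)+\xi(a)\}\,d\mu(\xi).
\]
We call $\mu$ \emph{regular} if three conditions hold:
\begin{enumerate}
\item $M=E\|\xi\|_\infty$ is finite.
\item Ties have probability zero for every $v$, so that $\nabla S(v)$ is the vector of choice probabilities.
\item For every completely mixed $p$, the equation $\nabla S(v)=p$ has a solution, unique up to an additive constant.
\end{enumerate}
Every law with a finite mean and a positive density on $\mathbb R^{|A_i|-1}$ is regular \cite{HM,HS}. For two actions it is enough, given a finite mean, that the density be positive on an interval and zero elsewhere. All shock laws below are regular, and the set of regular laws carries the Wasserstein metric $W_1$.

For completely mixed $p$, let $\psi(p)\in\mathbb R^{A_i}$ be the unique vector with
\begin{equation}
S(-\psi(p))=0,\qquad \nabla S(-\psi(p))=p. \label{psi}
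\end{equation}

\begin{lemma}\label{cont}
The vector $\psi(p)$ is jointly continuous in $(p,\mu)$, and $|\psi_a(p)|\le 2M/p(a)$.
\end{lemma}

\subsection{Soft Bellman Equation}
Fix the opponents' strategies $\pi_{-i}$. The hidden state at date $t$ is their joint history $k\in X_{-i}^t$. Let $\omega(k)$ be the product of the probabilities that $\pi_{-i}$ assigns to the actions along $k$. Define
\begin{align}
N_i(x_i,x_{-i})&=m(z_i,z_{-i}|a_i,a_{-i}),\notag\\
B_h(k)&=\omega(k)\prod_{s<t}N_i(h_s,k_s), \label{belief}
\end{align}
where $h_s$ and $k_s$ are the outcomes of date $s$. Then $P(h)=\sum_kB_h(k)>0$ is the probability of the signals in $h$ when player $i$ takes the actions in $h$. Her belief is $b_h=B_h/P(h)$, and her expected reward is
\[
r(h,a)=\sum_k b_h(k)\,u_i(a,\pi_{-i}(k)).
\]
The next statement is the soft Bellman equation of \cite{CGWS}, written on histories.

\begin{theorem}\label{bellman}
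For $\epsilon>0$ there is a unique bounded solution of
\begin{align}
Q(h,a)&=r(h,a)+\beta\sum_z\frac{P(h,a,z)}{P(h)}V(h,a,z),\notag\\
V(h)&=\epsilon_{|h|}\,S\big(Q(h,\cdot)/\epsilon_{|h|}\big). \label{soft}
\end{align}
The optimal choice probabilities are $\hat\pi_i(h)=\nabla S(Q(h,\cdot)/\epsilon_{|h|})$. If $\hat\pi_i(h)$ is completely mixed, then for every $a$,
\begin{equation}
Q(h,a)=V(h)-\epsilon_{|h|}\,\psi_a(\hat\pi_i(h)). \label{invert}
\end{equation}
\end{theorem}

Write $\BR^\epsilon(\pi)=(\hat\pi_i)_i$. An \emph{equilibrium of $\Gamma_\epsilon$} is a profile with $\pi=\BR^\epsilon(\pi)$, that is, one in which every player acts optimally at every history.

\section{Restrictions on Choice Probabilities}
\label{restr}
\begin{definition}[Purification]\label{def}
A profile $\pi$ is \emph{purifiable} under $(\mu_i)_i$ if there are $\epsilon^n\to0$ and equilibria $\pi^n$ of $\Gamma_{\epsilon^n}$ with $\|\pi^n-\pi\|\to0$. It is \emph{approximately purifiable} if there are $\epsilon^n\to0$ and arbitrary profiles $\pi^n$ with
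\[
\|\pi^n-\pi\|\to0,\qquad \|\BR^{\epsilon^n}(\pi^n)-\pi^n\|\to0.
\]
\end{definition}

The first notion is the one established in \cite{BMM} for perfect monitoring, and it implies the second. Neither restricts the memory of $\pi^n$.

A \emph{relation} for player $i$ is a vector $c\in\mathbb R^{X_i}$ with $\sum_xc(x)N_i(x,\cdot)=0$. Write $hxw$ for the history $h$ followed by the outcome $x$ and a further sequence of outcomes $w$. By \eqref{belief},
\begin{equation}
\sum_xc(x)B_{hxw}=0,\qquad \sum_xc(x)P(hxw)=0. \label{dep}
\end{equation}
These equations hold for all $h$ and $w$ and for \emph{every} strategy of the opponents.

A \emph{plan} $\tau$ assigns a mixed action $\tau(\cdot|w)$ to each sequence $w$, including the empty one. Let $\tau[w]$ be the product of the probabilities it gives to the actions along $w$. Define
\begin{align}
L(\tau)=\sum_xc(x)\sum_w&(\beta\gamma)^{|w|}\,\tau[w]\,P(hxw)\notag\\
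&\times\sum_a\tau(a|w)\,\psi_a(\pi_i(hxw)). \label{L}
\end{align}
Since $\sum_{|w|=s}\tau[w]P(hxw)=P(hx)$ for every $s$, the series converges absolutely when $\pi$ is uniformly mixed.

\begin{theorem}\label{identity}
Let $\pi$ be uniformly mixed. Suppose that it is an equilibrium of $\Gamma_\epsilon$ for some $\epsilon>0$, or that it is approximately purifiable. Then, for every player $i$, history $h$ and relation $c$, the value $L(\tau)$ is the same for all plans $\tau$.
\end{theorem}

Neither $\epsilon$ nor the stage payoffs appear in \eqref{L}. Small changes in the opponents' strategies can move a player's incentives by much more than $\epsilon$. But they move her rewards linearly in her belief, so they cannot repair a violation of the identity.

\textit{Remark 1}. The proof needs less than uniform convergence. It is enough that $\pi^n$ and $\BR^{\epsilon^n}(\pi^n)$ converge to $\pi$ at each history, and that the probabilities in $\BR^{\epsilon^n}(\pi^n)$ have a common positive lower bound. The same applies to Theorems~\ref{EVthm} and~\ref{antifolk}.

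\section{Purification}
\label{main}
The following condition ensures that there are enough relations. It is the complement property of phase retrieval \cite{BCE}.

\begin{definition}[Rich signals]
Player $i$ has \emph{rich signals} if the following holds for every own action $a$. Whenever $Z_i$ is split into two parts, the rows $N_i((a,z),\cdot)$ indexed by one of the parts span all the rows indexed by $Z_i$.
\end{definition}

Suppose that, for each $a$, the rows lie in a space of dimension $\rho$ and any $\rho$ of them span that space. Then signals are rich as soon as $|Z_i|\ge2\rho-1$. This gives three families of examples.
\begin{enumerate}
\item Under conditional independence, the rows are linear images of the vectors $m_i(z|a,\cdot)\in\mathbb R^{A_{-i}}$. Signals are therefore generically rich if $|Z_i|\ge2|A_{-i}|-1$. In the prisoners' dilemma, three signals suffice.
\item With unrestricted correlation, player $i$'s signals are generically rich if $|Z_i|\ge2|X_{-i}|-1$.
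\item Any monitoring technology becomes rich when each player sees her signal through an independent generic channel with $2|Z_i|-1$ outputs. The channel may reveal the original signal with probability arbitrarily close to one.
\end{enumerate}

By a \emph{prisoners' dilemma} we mean any two-player stage game with actions $C$ and $D$ in which $D$ is strictly dominant. The next theorem disproves the conjecture of \cite{BMM}.

\begin{theorem}\label{EVthm}
Let $\pi$ be a completely mixed one-period memory equilibrium of an unperturbed repeated prisoners' dilemma. Assume one of the following.
\begin{enumerate}
\item[(a)] Monitoring is conditionally independent, and for each own action $a$ the ratio $m_1(z|a,C)/m_1(z|a,D)$ takes at least three values.
\item[(b)] Player $1$ has rich signals, and for each $a$ the function $z\mapsto\pi_1(C|a,z)$ takes at most two values.
\end{enumerate}
Then $\pi$ is not approximately purifiable, and hence not purifiable, under any regular shock laws and any $\gamma\in(0,1]$.
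\end{theorem}

Case (b) allows correlated signals. It covers strategies that first classify each signal as good or bad. Section~\ref{illus} exhibits equilibria of both kinds arbitrarily close to perfect monitoring.

One might try to escape Theorem~\ref{EVthm} by giving the equilibrium itself a longer memory. The next result shows that this cannot succeed for an open set of shock laws, in any game.

\begin{theorem}\label{antifolk}
Let $\pi$ be a uniformly mixed profile with arbitrary memory. Suppose player $i$ has rich signals and $\pi_i$ differs at two histories that contain the same sequence of own actions. Then there is a closed, nowhere dense set $\mathcal N$ of regular laws such that $\pi$ is not approximately purifiable when $\mu_i\notin\mathcal N$, whatever the other players' shock laws.
\end{theorem}

\begin{corollary}\label{static}
Suppose all players have rich signals. Let $\pi$ be a uniformly mixed equilibrium of $\Gamma_0$ that is purifiable for all $(\mu_i)_i$ in some nonempty open set. Then every player ignores her signals, and the distribution of actions at each date is a Nash equilibrium of the stage game. In particular, a prisoners' dilemma has no such equilibrium.
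\end{corollary}

\textit{Remark 2}. Like \cite{BMM}, these results concern the purification of strategies. They do not assert that the corresponding payoffs are unattainable in the perturbed game. Theorem~\ref{antifolk} also leaves room for an equilibrium tailored to one particular shock law.

\subsection{Sensitivity to the Number of Signals}
Now let each player in a prisoners' dilemma have two signals. Say that monitoring has \emph{full rank} if the $4\times4$ matrix $N_1=N_2^\top$ is invertible and, after either own action, the law of each player's signal depends on the opponent's action. This holds for all technologies close to perfect monitoring, correlated or not. There are then no nonzero relations.

\begin{theorem}\label{binary}
Assume two signals and full rank. Let $\pi^0$ be a completely mixed one-period memory equilibrium of $\Gamma_0$.
\begin{enumerate}
\item[(a)] There is $\gamma_0>0$ such that, for $\gamma\le\gamma_0$, the profile $\pi^0$ is purifiable under all regular shock laws.
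\item[(b)] Let $\gamma=1$, and let each $\mu_i$ have a density that is continuous and positive on an open interval and zero elsewhere. For every $n\geq1$ there are profiles $\pi^\epsilon$ with
\[
\|\pi^\epsilon-\pi^0\|=O(\epsilon),\quad
\|\BR^\epsilon(\pi^\epsilon)-\pi^\epsilon\|=O(\epsilon^n).
\]
\end{enumerate}
\end{theorem}

By Theorem~\ref{EVthm}(a), under conditional independence both conclusions become false once a single player has a third likelihood ratio.

\section{Illustration: A Prisoners' Dilemma with an Inconclusive Signal}
\label{illus}
\textbf{Setup.} Cooperation costs a player $1$ and gives the opponent $2$. The discount factor is $\beta=3/4$. Each player independently receives a good ($+$), inconclusive ($0$) or bad ($-$) signal about the opponent's action. Let $0<\eta\le1/100$ and $d=2/(3(1-3\eta))$. Table~\ref{tab} gives the signal probabilities and a strategy $\pi^0$, which starts by cooperating with probability $1/2$.

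\begin{table}[ht]
\centering
\caption{Monitoring and strategy in the example}
\label{tab}
\begin{tabular}{l|ccc}
\toprule
Signal $z$ & $+$ & $0$ & $-$\\
\midrule
Opponent played $C$ & $1-2\eta$ & $\eta$ & $\eta$\\
Opponent played $D$ & $\eta$ & $\eta$ & $1-2\eta$\\
\midrule
$\pi^0(C|z)$ & $(1+d)/2$ & $1/2$ & $(1-d)/2$\\
\bottomrule
\end{tabular}
\end{table}

Cooperating raises the opponent's next probability of cooperation by $(1-3\eta)d=2/3$ and has no later effect. The discounted gain is $2\cdot\frac34\cdot\frac23=1$, which equals the cost. Hence $\pi^0$ is a belief-free equilibrium. Let the shock to action $C$ be uniform on $[0,1]$.

\begin{proposition}\label{gap}
For every $\epsilon>0$ and every $\eta\in(0,1/100]$, each equilibrium $\pi$ of $\Gamma_\epsilon$ satisfies $\|\pi-\pi^0\|>0.07$.
\end{proposition}

\textbf{Discussion.} At $\eta=0$ the profile is purifiable by \cite{BMM}, yet the bound does not shrink with $\eta$. The reason is that the belief after an inconclusive signal lies on the segment between the beliefs after a good and a bad signal. A player who expected cooperation stays near the good end, and one who expected defection stays near the bad end. With payoff shocks, her probability of cooperating must reflect this position. The strategy $\pi^0$ prescribes $1/2$ in both cases. The two expectations must differ, because that difference is the reward for cooperating.

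The same stage game illustrates Theorem~\ref{EVthm}(b). Take $|Z_1|=7$ and $|Z_2|=2$, and classify the signals as good or bad. If the classification is accurate enough, choose the two cooperation probabilities after each own action so that their mean is $5/6$ when the opponent cooperated and $1/6$ otherwise. This is again a completely mixed equilibrium. Player $1$ generically has rich signals, so purification fails on an open set of technologies with unrestricted correlation.

\section{Conclusions}
A player who faces private monitoring and payoff shocks solves a POMDP with random rewards. Her choice probabilities therefore obey the overidentifying restrictions of that model, however small the shocks are. With three conditionally independent signals, these restrictions exclude the completely mixed Ely--V\"alim\"aki equilibria. With rich signals, they exclude any given uniformly mixed equilibrium that reacts to signals, for an open and dense set of shock laws.

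We have not settled two questions. With two signals and stationary shocks, the constants in Theorem~\ref{binary}(b) grow with $n$, so the argument does not produce an exact equilibrium. With rich signals, we have not excluded purifying sequences that converge only history by history and do not stay uniformly mixed at distant dates.

\section{APPENDIX}
\subsection{Soft Bellman Equation and Its Restrictions}

\begin{proof}[Proof of Lemma~\ref{cont}]
By \eqref{psi} and convexity, $-\psi(p)$ minimizes $S(v)-p\cdot v$. Comparing with $v=0$ gives $p\cdot\psi(p)\le M$. Also $0=S(-\psi(p))\ge-\psi_a(p)-M$ for every $a$. Together these give $-M\le\psi_a(p)\le2M/p(a)$.

Let $(p^n,\mu^n)\to(p,\mu)$. The maximum is Lipschitz in $\xi$, so $S^n\to S$ uniformly and $M^n\to M$. The vectors $-\psi^n(p^n)$ are therefore bounded. Any limit point $v$ satisfies $S(v)=0$ and minimizes $S(v)-p\cdot v$. By regularity, $v=-\psi(p)$.
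\end{proof}

\begin{proof}[Proof of Theorem~\ref{bellman}]
Given $h$, the player's past shocks are independent of the opponents' histories and of all future shocks. Her problem is thus a discounted decision process with state $(h,\xi)$, and \eqref{soft} is its Bellman equation integrated over $\xi$. The map $v\mapsto\epsilon_tS(v/\epsilon_t)$ is $1$-Lipschitz in the supremum norm, and its value at $0$ is at most $\epsilon M$ in absolute value. Hence \eqref{soft} defines a contraction with modulus $\beta$ on bounded functions of $h$.

An optimal action maximizes $Q(h,a)+\epsilon_{|h|}\xi(a)$ and is almost surely unique. This gives the formula for $\hat\pi_i$. Finally, $v=(Q(h,\cdot)-V(h))/\epsilon_{|h|}$ satisfies $S(v)=0$ and $\nabla S(v)=\hat\pi_i(h)$, which is \eqref{invert}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{identity}]
First fix any $\pi_{-i}$ whose best response $\hat\pi_i$ in $\Gamma_\epsilon$ is uniformly mixed. By \eqref{soft} and \eqref{invert}, for every history $g$ and every action $a$,
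\begin{align*}
P(g)V(g)={}&P(g)\big[r(g,a)+\epsilon_{|g|}\psi_a(\hat\pi_i(g))\big]\\
&+\beta\sum_zP(g,a,z)V(g,a,z).
\end{align*}
Start from $g=hx$, average over actions according to $\tau$, and iterate. Since $V$ is bounded, we obtain
\begin{align*}
P(hx)V(hx)=\sum_{w,a}&\beta^{|w|}\tau[w]\tau(a|w)P(hxw)\\
\times&\big[r(hxw,a)+\epsilon_{|hxw|}\psi_a(\hat\pi_i(hxw))\big].
\end{align*}
Multiply by $c(x)$ and sum over $x$. For fixed $w$ and $a$,
\[
P(hxw)r(hxw,a)=\sum_kB_{hxw}(k)u_i(a,\pi_{-i}(k)),
\]
so the reward terms cancel by \eqref{dep}. With $\hat\pi_i$ in place of $\pi_i$ in \eqref{L}, this leaves
\[
\epsilon_{|h|+1}L(\tau)=\sum_xc(x)P(hx)V(hx).
\]
The right side does not depend on $\tau$. This proves the claim for equilibria of $\Gamma_\epsilon$.

If $\pi$ is approximately purifiable, apply the above to $\pi^n_{-i}$ and its best response $\hat\pi^n_i$. Then $L^n(\tau)=L^n(\tau')$ for all plans and all large $n$. Each $P^n(hxw)$ converges to $P(hxw)$, and $\hat\pi^n_i\to\pi_i$ with a common positive lower bound. By Lemma~\ref{cont}, each term of the series converges. The terms with $|w|=s$ have total absolute value at most a constant times $\beta^s$. Dominated convergence gives $L(\tau)=L(\tau')$.
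\end{proof}

\subsection{Impossibility Results}
We use richness through the following observation.

\begin{lemma}\label{isolate}
Suppose player $i$ has rich signals. Fix $a\in A_i$ and a nonconstant function $f$ on $Z_i$. There are a signal $z_0$ and a relation $c$ supported on $\{a\}\times Z_i$ such that $c(a,z_0)=1$, and $f(z)\ne f(z_0)$ for every other $z$ with $c(a,z)\ne0$.
\end{lemma}
\begin{proof}
Split $Z_i$ into a level set of $f$ and its complement. One of these parts, call it $E$, spans. Take $z_0$ in the other part and express its row through the rows of $E$. This gives $c$. In either case $f$ does not take the value $f(z_0)$ on $E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{EVthm}]
There is an action $a$ for which $\pi_1(C|a,\cdot)$ is nonconstant. Otherwise player $2$ could not influence player $1$, and always playing $D$ would be strictly better than $\pi_2$. Fix this $a$ and put
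\[
f(z)=\psi_D(\pi_1(a,z))-\psi_C(\pi_1(a,z)).
\]
By \eqref{psi}, $f(z)$ determines $\pi_1(a,z)$. So $f$ is nonconstant.

Suppose $\pi$ is approximately purifiable. For $|w|\ge1$, the mixture $\pi_1(hxw)$ does not depend on $x$. These terms of \eqref{L} vanish by \eqref{dep}. Comparing a plan that starts with $D$ and one that starts with $C$, Theorem~\ref{identity} gives
\begin{equation}
\sum_zc(a,z)P(h,a,z)f(z)=0 \label{oneperiod}
\end{equation}
for all $h$ and all relations $c$ supported on $\{a\}\times Z_1$.

\emph{Case (a).} Let $q(h)$ be the probability that player $1$ assigns at $h$ to the opponent playing $C$. If $q$ were constant, $r(h,\cdot)$ would not depend on $h$, and always playing $D$ would be strictly better than $\pi_1$. Hence $q$ takes at least two values.

Write $m_C=m_1(\cdot|a,C)$ and $m_D=m_1(\cdot|a,D)$. By conditional independence, every vector orthogonal to $m_C$ and $m_D$ is a relation. Moreover,
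\[
P(h,a,\cdot)=P(h)\big[q(h)m_C+(1-q(h))m_D\big].
\]
By \eqref{oneperiod}, the pointwise product of this vector with $f$ lies in the span of $m_C$ and $m_D$. Using two values of $q$, both $fm_C$ and $fm_D$ lie in that span. Divide by $m_D$ and put $\ell=m_C/m_D$. For some constants,
\[
f=\alpha_0+\alpha_1\ell,\qquad \ell f=\alpha_2+\alpha_3\ell.
\]
So the polynomial $\alpha_1\ell^2+(\alpha_0-\alpha_3)\ell-\alpha_2$ has three distinct roots. Thus $\alpha_1=0$ and $f$ is constant, a contradiction.

\emph{Case (b).} Here $f$ takes exactly two values. Take $z_0$ and $c$ from Lemma~\ref{isolate}, and let $f_1$ be the value other than $f(z_0)$. Subtract $f_1\sum_zc(a,z)P(h,a,z)=0$ from \eqref{oneperiod}. This leaves $P(h,a,z_0)(f(z_0)-f_1)=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{antifolk}]
\emph{Step 1: a nontrivial restriction.} By changing one signal at a time, we find $h$, $a^*$ and $w^*$ such that
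\[
f(z)=\pi_i\big(h\,(a^*,z)\,w^*\big)
\]
is nonconstant. Take $z_0$ and $c$ from Lemma~\ref{isolate}. Fix an action $a^1\ne a^0$, and choose pure plans $\tau$ and $\tau'$ as follows. Both take the actions of $w^*$ along $w^*$, and both play $a^0$ after every sequence longer than $w^*$. They agree everywhere except at $w^*$, where $\tau$ plays $a^1$ and $\tau'$ plays $a^0$.

For each action $a$, define the finite, purely atomic signed measure
\begin{align*}
\nu_a=\sum_{x,w}&c(x)(\beta\gamma)^{|w|}P(hxw)\\
&\times\big(\tau[w]\tau(a|w)-\tau'[w]\tau'(a|w)\big)\,\delta_{\pi_i(hxw)}.
\end{align*}
These measures do not depend on any shock law. They are supported on a compact set of completely mixed actions. Only $w=w^*$ contributes to $\nu_{a^1}$, so
\begin{equation}
\nu_{a^1}(\{f(z_0)\})=(\beta\gamma)^{|w^*|}P\big(h\,(a^*,z_0)\,w^*\big)>0. \label{atom}
\end{equation}
By Theorem~\ref{identity}, approximate purifiability requires
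\[
\Lambda(\mu_i):=L(\tau)-L(\tau')=\sum_a\int\psi_a(p)\,d\nu_a(p)=0.
\]
Let $\mathcal N$ be the zero set of $\Lambda$. It is closed by Lemma~\ref{cont} and dominated convergence. Suppose it contains a nonempty open set. We show that all $\nu_a$ then vanish, contradicting \eqref{atom}.

\emph{Step 2: perturbing the shock law.} Label the actions $0,\dots,n$, with $0$ the reference action. By convolving with a small Gaussian, we find a law in the interior of $\mathcal N$ under which $-(\xi(1),\dots,\xi(n))$ has a smooth positive density $\varphi$. For $y\in\mathbb R^n$ put
\[
\Phi(y)=\max\{0,y_1,\dots,y_n\},\quad s(y)=S(0,y).
\]
Then $s=\Phi*\varphi$. This function is smooth and its Hessian $H$ is positive definite (see \cite{HS}). Indeed, the Hessian of $S$ has zero row sums and strictly negative off-diagonal entries.

The next computation is the usual recovery of a density from its surplus function \cite{McFadden}. As distributions,
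\[
\textstyle\sum_l\partial_l\Phi=1-\prod_l\mathbf 1\{y_l\le0\}.
\]
Hence the operator $\mathcal D=(-1)^{n+1}\partial_1\cdots\partial_n\sum_l\partial_l$ satisfies $\mathcal D\Phi=\delta_0$. For $\chi\in C_c^\infty(\mathbb R^n)$ we therefore have $\Phi*\mathcal D\chi=\chi$ and $\int\mathcal D\chi=0$. For small $|t|$, the function $\varphi+t\mathcal D\chi$ is a positive probability density. Its law lies in $\mathcal N$, and it replaces $s$ by $s+t\chi$.

Write $\bar p=(p(1),\dots,p(n))$. Let $e_1,\dots,e_n$ be the unit vectors and let $e_0=0$. Under the perturbed law,
\[
\psi^t_a(p)=(s+t\chi)(y_t)-e_a\cdot y_t,
\]
where $y_t=y_t(p)$ solves $\nabla(s+t\chi)(y_t)=\bar p$. Put $y=y_0(p)$. The implicit function theorem gives $\dot y_0=-H(y)^{-1}\nabla\chi(y)$, and hence
\[
\frac{d}{dt}\Big|_{t=0}\psi^t_a(p)=\chi(y)+(e_a-\bar p)\cdot H(y)^{-1}\nabla\chi(y).
\]
The difference quotients are bounded uniformly in $p$, because $y_t=y$ unless $y$ lies in the compact support of $\chi$. We may thus differentiate $\Lambda=0$ under the integral:
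\begin{equation}
\sum_a\int\big[\chi(y)+(e_a-\bar p)\cdot H(y)^{-1}\nabla\chi(y)\big]d\nu_a(p)=0. \label{deriv}
\end{equation}

\emph{Step 3: separating the atoms.} The map $p\mapsto y_0(p)$ is injective. Fix a completely mixed $p^*$ and let $y^*=y_0(p^*)$. Apply \eqref{deriv} to the test function $\kappa\chi((\cdot-y^*)/\kappa)$ and let $\kappa\to0$. The test function tends to zero uniformly. Its gradient is bounded, equals $\nabla\chi(0)$ at $y^*$, and has support shrinking to $\{y^*\}$. Since $\nabla\chi(0)$ is arbitrary, dominated convergence gives
\begin{equation}
\sum_a(e_a-\bar p^*)\,\nu_a(\{p^*\})=0. \label{vector}
\end{equation}
This holds for every $p^*$, and the measures are purely atomic. So the gradient term in \eqref{deriv} vanishes for every $\chi$. The remaining term gives $\sum_a\nu_a=0$. Now \eqref{vector} reads $\sum_ae_a\nu_a(\{p^*\})=0$. Thus $\nu_1=\dots=\nu_n=0$, and so $\nu_0=0$ as well.
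\end{proof}

\begin{proof}[Proof of Corollary~\ref{static}]
The projection of the open set onto player $i$'s laws is open, so it is not contained in a nowhere dense set. By Theorem~\ref{antifolk}, each $\pi_i$ depends only on own past actions. The players' action sequences are then independent, and no player can affect another's.

Let $\alpha^t_i$ be the law of player $i$'s action at date $t$. Her equilibrium payoff is $\sum_t\beta^tu_i(\alpha^t)$. By a fixed sequence of actions she can obtain $\sum_t\beta^t\max_au_i(a,\alpha^t_{-i})$. Hence every $\alpha^t$ is a Nash equilibrium of the stage game. It is completely mixed, which is impossible in a prisoners' dilemma.
\end{proof}

\subsection{Two Signals}
\begin{proof}[Proof of Theorem~\ref{binary}]
Let $j$ be the opponent of $i$. Below, $a$ is an action of $i$ and $a'$ an action of $j$. Let $\theta>0$ be the smallest probability in $\pi^0$.

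\emph{Step 1: the equilibrium is belief-free.} Let $W^0(k)$ be $i$'s payoff from always playing $D$ when $j$'s history is $k$. It depends only on the last outcome of $k$. Put
\[
U(a,a')=u_i(a,a')+\beta\sum_zm_j(z|a,a')W^0(a',z).
\]
Since $\pi^0_i$ is optimal and completely mixed, every continuation strategy is optimal at every history. In particular, for all $h$,
\[
\sum_kB_h(k)\sum_{a'}\pi^0_j(a'|k)\big[U(C,a')-U(D,a')\big]=0.
\]
At date $t$ the matrix $(B_h(k))=N_i^{\otimes t}\operatorname{diag}(\omega)$ is invertible. So the inner sum vanishes for every $k$. As in the proof of Theorem~\ref{EVthm}, $\pi^0_j(C|\cdot)$ is nonconstant. Therefore $U(a,a')=U(a')$ does not depend on $a$, and
\[
W^0(k)=U(D)+\Delta\,\pi^0_j(C|k),\quad \Delta=U(C)-U(D).
\]
If $\Delta=0$, then $W^0$ is constant and $u_i(C,a')=u_i(D,a')$. This contradicts dominance, so $\Delta\ne0$.

\emph{Step 2: a correction map.} By full rank there are functions $J_C,J_D$ on $X_j$ with
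\[
\sum_zm_j(z|a,a')J_{\tilde a}(a',z)=\mathbf 1\{a=\tilde a\}.
\]
For a uniformly mixed profile $\pi$, let $\phi^\pi_a$ be the function on $X_j^t$ that solves
\[
\sum_kb_h(k)\phi^\pi_a(k)=\psi_a(\pi_i(h))\quad\text{for all }h\in X_i^t.
\]
By \eqref{belief}, it is given by
\begin{align}
\phi^\pi_a(k)&=\sum_{k'}G_a(k,k')\frac{\omega(k')}{\omega(k)}, \label{phi}\\
G_a&=(N_i^{\otimes t})^{-1}\operatorname{diag}\big(\psi_a(\pi_i(\cdot))\big)N_i^{\otimes t}.\notag
\end{align}
Define $T\pi$, for both players, to equal $\pi^0$ at date $0$ and to satisfy
\[
(T\pi)_j(C|kx)=\pi^0_j(C|x)-\frac{\epsilon_{|k|}}{\beta\Delta}\sum_aJ_a(x)\phi^\pi_a(k).
\]

Suppose $\pi'=T\pi$ is uniformly mixed, and put $W(k)=U(D)+\Delta\pi'_j(C|k)$. For all $k$, $a$ and $a'$,
\begin{align*}
u_i(a,a')+\beta\sum_z&m_j(z|a,a')W(k,a',z)\\
&=U(a')-\epsilon_{|k|}\phi^\pi_a(k).
\end{align*}
Average over $a'\sim\pi'_j(k)$, which turns $U(a')$ into $W(k)$. Then average over $k$ with the belief $b'_h$ generated by $\pi'_j$. Let $V'(h)=\sum_kb'_h(k)W(k)$, and define $Q'$ from $V'$ by the first line of \eqref{soft}. The result is
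\begin{align}
Q'(h,a)&=V'(h)-\epsilon_{|h|}\psi_a(\pi'_i(h))+e(h,a), \label{error}\\
e(h,a)&=\epsilon_{|h|}\sum_kb'_h(k)\big[\phi^{\pi'}_a(k)-\phi^\pi_a(k)\big].\notag
\end{align}
By \eqref{psi}, the pair $(Q'-e,V')$ solves \eqref{soft} with rewards $r-e$, and its choice probabilities are $\pi'_i$. In particular, every uniformly mixed fixed point of $T$ is an equilibrium of $\Gamma_\epsilon$.

\emph{Step 3: part (a).} The values of $T\pi$ at date $t+1$ depend only on the values of $\pi$ up to date $t$. So $\pi=T\pi$ can be solved forward in time. Suppose all probabilities up to date $t$ are at least $\theta/2$. With $M$ the larger of the two players' constants, Lemma~\ref{cont} and \eqref{phi} give at date $t$
\[
|\phi^\pi_a|\le\frac{4M}{\theta}K^t,\qquad K=\frac2\theta\max_i\|N_i^{-1}\|_\infty\|N_i\|_\infty.
\]
For $\gamma\le\gamma_0:=1/K$, the correction at date $t+1$ is at most $\epsilon$ times a constant independent of $t$. For small $\epsilon$ the induction therefore continues forever. It yields an equilibrium within $O(\epsilon)$ of $\pi^0$.

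\emph{Step 4: part (b).} Say that $\pi$ has memory $l$ if it depends only on the date and the last $l$ outcomes. For such a profile, $G_a$ acts as the identity on all earlier coordinates. So in \eqref{phi}, $k'$ differs from $k$ only in the last $l$ outcomes. The ratio $\omega(k')/\omega(k)$ then has at most $l$ factors, and they depend only on the last $2l$ outcomes. Hence $T\pi$ has memory $2l+1$.

The density assumption makes $\psi$ locally Lipschitz. Thus, on profiles of memory $l$ with probabilities at least $\theta/2$, the map $\pi\mapsto\phi^\pi$ is bounded and Lipschitz, uniformly over dates. For a constant $K_l$,
\[
\|T\pi-\pi^0\|\le K_l\epsilon,\quad \|T\pi-T\tilde\pi\|\le K_l\epsilon\|\pi-\tilde\pi\|.
\]
Fix $n$ and let $\pi^\epsilon=T^n\pi^0$. By induction, for small $\epsilon$ this profile is well defined and within $O(\epsilon)$ of $\pi^0$, and
\[
\|T^n\pi^0-T^{n-1}\pi^0\|=O(\epsilon^n).
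\]
Apply \eqref{error} with $\pi'=\pi^\epsilon$ and $\pi=T^{n-1}\pi^0$. Then $\|e\|=O(\epsilon^{n+1})$. By the contraction property, the true action values $Q$ against $\pi^\epsilon_j$ satisfy
\[
\|Q-(Q'-e)\|\le\|e\|/(1-\beta).
\]
Divide by $\epsilon$ and apply $\nabla S$, which is locally Lipschitz where choice probabilities are completely mixed. This gives $\|\BR^\epsilon(\pi^\epsilon)-\pi^\epsilon\|=O(\epsilon^n)$.
\end{proof}

\subsection{The Example}
\begin{proof}[Proof of Proposition~\ref{gap}]
Identify a mixed action with its probability $p$ of $C$. For uniform shocks, $\psi_D(p)=p^2/2$ and $\psi_C(p)=p^2/2+1-p$. Hence
\begin{equation}
p'\psi_C(p)+(1-p')\psi_D(p)=\tfrac12(p-p')^2+p'-\tfrac12p'^2. \label{quad}
\end{equation}
Suppose $\pi$ is an equilibrium with $\|\pi-\pi^0\|\le\varrho=0.07$. Since $d<0.69$, it is uniformly mixed.

For $a\in\{C,D\}$, let $h=(a,0)$ be player $1$'s history at date $1$. Let $q_a$ be the probability she then assigns to the opponent cooperating. The inconclusive signal reveals nothing about the opponent's first action, so
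\begin{equation}
q_C-q_D\ge(1-3\eta)(d-2\varrho)\ge\tfrac23-2\varrho. \label{q}
\end{equation}
On the outcomes $(C,+),(C,0),(C,-)$, take the relation
\[
c=\frac1{P(h)}\Big(\frac1{1-\eta},\,-\frac1\eta,\,\frac1{1-\eta}\Big).
\]
The weights $c(x)P(hx)$ equal $\lambda_a$, $-1$ and $1-\lambda_a$, where
\[
\lambda_a=\frac{\eta+(1-3\eta)q_a}{1-\eta}.
\]

Put $p_z(w)=\pi_1(C|h\,(C,z)\,w)$. Consider the two plans that start with $C$ or with $D$ and afterwards cooperate with probability $p_0(w)$. For $|w|\ge1$, apply \eqref{quad} with $p=p_z(w)$ and $p'=p_0(w)$. The terms that do not depend on $z$ cancel by \eqref{dep}. The square vanishes for $z=0$ and is at most $(2\varrho)^2$ for $z=\pm$. So, for either plan, the terms of $L$ with $|w|\geq 1$ sum to a number between $0$ and $2\varrho^2\beta/(1-\beta)=6\varrho^2$.

Theorem~\ref{identity} now gives
\[
|\lambda_ap_+(\emptyset)+(1-\lambda_a)p_-(\emptyset)-p_0(\emptyset)|\le6\varrho^2.
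\]
Replacing $\pi$ by $\pi^0$ in the three probabilities yields $|\lambda_a-\frac12|\,d\le2\varrho+6\varrho^2$. Therefore
\[
(\lambda_C-\lambda_D)d\le4\varrho+12\varrho^2<0.34.
\]
But \eqref{q} and $(1-3\eta)d=2/3$ give
\[
(\lambda_C-\lambda_D)d\ge\tfrac23\big(\tfrac23-2\varrho\big)>0.35,
\]
a contradiction.
\end{proof}

\end{document}
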